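# A minimax-optimal local price rule for economic dispatch in lossy AC networks with fixed voltages

Claude

*Autonomous unpublished manuscript*

**Abstract**—Mudumbai, Dasgupta and Cho proposed a family of dispatch algorithms in which each generator adjusts its marginal cost in response to the grid frequency. These algorithms aim at equal marginal costs, which is the wrong target when lines are lossy. We ask which rule is best when each generator measures the frequency at its own bus, and answer this for AC networks with fixed voltage magnitudes and no line-flow constraints. The differences between bus frequencies turn out to carry the penalty factors. Suppose that all lines have resistance-to-reactance ratio $\rho$, and that each generator, after a one-time calibration, updates its price by $d\log\lambda_i/dt=-2\rho\,\omega_i$. Then the cost exceeds the global AC optimum by at most $(1+\rho^2)^2\delta^4/8$ times the cost of the losses, where $\delta<\pi/2$ bounds the line angles. For equal marginal costs the sharp factor is $1$. For ratios in any interval $[\rho_1,\rho_2]$ with $\rho_1>0$, we determine the smallest worst-case factor over all common causal rules that map local frequency to a price and hold that price at nominal frequency. This factor is always below $1$, and exactly one rule attains it. We also prove exponential frequency restoration in an inertia-free model, provided that line angles stay in a secure range and one generator stays off its limits.

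## I. Introduction

We show that generators which only integrate their own frequency measurements can account for marginal line losses, and we determine exactly how well they can do so in the worst case. The generators exchange no messages and inject no probing signals. They need one common gain, chosen from the $r/x$ ratios of the lines, and one initial calibration. Throughout, voltage magnitudes are fixed and there are no line-flow constraints.

### A. Motivation

In the algorithm of Mudumbai, Dasgupta and Cho [1], the marginal cost $\lambda_i$ of generator $i$ moves at a rate equal to the power imbalance times a step size $\Phi$. The step size is $\alpha_1/\lambda_i$ during a shortage and $\alpha_2\lambda_i$ during a surplus. Because the two branches differ, repeated load swings pull the marginal costs together. With losses this outcome is suboptimal, and [1] estimates the gap to be quadratic in the marginal losses. The authors observe that other choices of $\Phi$ give a whole family of algorithms, and leave that family unexplored.

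In [1] all generators see one frequency, so the signal cannot tell a remote generator from one next to the load. In a network, however, bus frequencies differ whenever the line flows change. This suggests a question. *If each generator uses its own bus frequency, which step-size rule is best, and can it remove the loss gap?*

The answer is the surplus branch of [1], used for both signs of the imbalance. Its gain, which in [1] only sets the speed of convergence, must be matched to the lines.

### B. Frequency Control and Marginal Losses

Decentralized integral control restores the frequency of a lossless network, but it acts as a feedback on the bus phases and leaves the marginal costs unequal [2], [3]. This disagreement has been treated as an error. It can be removed by communication [2], [4], or by a leak that gives up exact frequency restoration [3].

The closest work to ours is that of Zhang and Modiano [5]. They integrate local frequency into a price and, in a lossless linearized model, make the resulting error small by using a small gain. Liu and Dvorkin [6] derive prices from frequency in a single-bus model and list locational prices as future work.

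For lossy grids, the controller of [7] uses communication and settles at equal marginal prices. Methods that do account for marginal losses use communication and a loss model [8], or a central estimator fed by deliberate perturbations [9].

We borrow several ideas:

- The expression of incremental losses through phase angles and the $x/r$ ratio is due to Brownlee [10].
- Bolognani and Zampieri [11] use a uniform impedance angle to read loss gradients from voltage phasors.
- Feedback from a bus phase to its power is known as angle droop [12].
- The line-by-line geometry of fixed-voltage power flow behind Lemma 4.2 is developed in [13].
- Reducing a worst case over all networks to two nodes follows the pattern of Roughgarden's analysis of selfish routing [14].

To our knowledge, the resulting cost guarantee, the exact minimax value and the uniqueness of the optimal rule are new.

### C. Contributions

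We measure the excess generation cost as a fraction of the cost of the losses. For any connected network, radial or meshed, with line angles at most $\delta<\pi/2$, we prove the following.

(A) If the ratio $r/x=\rho$ is uniform, the calibrated log-price integrator keeps this fraction below $(1+\rho^2)^2\delta^4/8$. The comparison is with the global optimum of the nonconvex AC problem. The bound is independent of network size, topology and cost functions.

(B) For a dispatch with equal marginal costs, the worst-case fraction is exactly $1$, however that dispatch is computed.

(C) For ratios in $[\rho_1,\rho_2]$, we find the best worst-case fraction over all *price rules* (Definition 2.1), a class that allows arbitrary memory. It is less than $1$ and is attained only by a log-price integrator.

(D) A price rule with a finite worst-case fraction must be a function of the bus phase alone. The hysteresis by which [1] corrects its initial condition is therefore incompatible with any such guarantee.

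We also prove frequency restoration for the inertia-free dynamics, under the conditions of Theorem 4.1.

Section II states the problem and Section III describes the algorithm. Section IV establishes its properties, and Section V shows that no price rule does better. Section VI discusses gain selection and Section VII concludes.

## II. Problem description

The grid is a connected graph with $N$ buses. Bus $i$ has load $D_i$, power set-point $R_i$ and phase $\theta_i\in\mathbb R$, measured in a frame rotating at the rated frequency. Its frequency deviation is $\omega_i=\dot\theta_i$. The power entering line $e=\{i,j\}$ at bus $i$ is $p_e(\theta_i-\theta_j)$, where

$$p_e(\vartheta)=b_e\sin\vartheta+g_e(1-\cos\vartheta).\tag{II.1}$$

Here $g_e,b_e>0$ are the conductance and the magnitude of the susceptance, each multiplied by the two terminal voltage magnitudes. Thus $\rho_e\doteq g_e/b_e$ is the $r/x$ ratio of the line. Terms that do not depend on the angles are included in the loads, and the remaining loss on the line is $2g_e(1-\cos\vartheta)$. We orient each line so that its *line angle* $\vartheta_e=\theta_i-\theta_j$ is nonnegative.

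Let $F_i(\boldsymbol\theta)$ be the total power entering the lines at bus $i$. We apply the droop model of [1] at every bus:

$$\beta_i\omega_i=R_i-D_i-F_i(\boldsymbol\theta),\qquad\beta_i>0.\tag{II.2}$$

*Assumption 2.1:* The cost $J_i$ is twice continuously differentiable on $[\underline R_i,\overline R_i]$, with $J_i'>0$ and $J_i''>0$. A bus without a generator has $\underline R_i=\overline R_i=0$.

*Assumption 2.2:* Every line satisfies $0<\rho_1\le\rho_e\le\rho_2$.

Write $J(\mathbf R)=\sum_iJ_i(R_i)$. The minimum cost of serving a load vector $\mathbf D$ is

$$J^*(\mathbf D)=\min\left\{J(\mathbf R):\ \underline R_i\le R_i\le\overline R_i,\ \ \mathbf R-\mathbf D=\mathbf F(\boldsymbol\theta)\text{ for some }\boldsymbol\theta\in\mathbb R^N\right\},\tag{II.3}$$

with $J^*=\infty$ if the load is infeasible. The angles in (II.3) are unrestricted.

Each bus carries a price $\lambda_i>0$ and sets

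$$R_i=S_i(\lambda_i)\doteq\arg\min_{\underline R_i\le R\le\overline R_i}\{J_i(R)-\lambda_iR\}.\tag{II.4}$$

Between the limits this means $J_i'(R_i)=\lambda_i$. At a bus without a generator, the price is used only in the analysis.

A state $(\boldsymbol\theta,\boldsymbol\lambda)$ serves the load $\hat{\mathbf D}=\mathbf R-\mathbf F(\boldsymbol\theta)$, which equals $\mathbf D$ at nominal frequency. Its *excess cost* and its *cost of losses* are

$$E=J(\mathbf R)-J^*(\hat{\mathbf D}),\qquad C_L=\sum_e(\lambda_i+\lambda_j)\,g_e(1-\cos\vartheta_e).\tag{II.5}$$

Thus $C_L$ values the loss on each line at the mean of its two terminal prices.

*Definition 2.1:* A *price rule* assigns to every locally Lipschitz phase history $\theta(\cdot)$ with $\theta(0)=0$ a continuous positive price $\lambda(\cdot)$ with a fixed initial value $\lambda_0$, such that

1. $\lambda(t)$ depends only on the frequency $\dot\theta$ over $[0,t]$;
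2. $\lambda$ is constant on every interval on which $\dot\theta=0$.

For example, the algorithm of [1], fed with local frequency and with constants absorbed into its gains, is the price rule

$$\dot\lambda_i=\begin{cases}-\alpha_1\omega_i/\lambda_i,&\omega_i\le0,\\-\alpha_2\lambda_i\omega_i,&\omega_i>0.\end{cases}\tag{II.6}$$

Any other step size that is a function of the marginal cost and the sign of $\omega_i$ also gives a price rule, provided that it produces well-defined positive prices.

*Definition 2.2:* Fix $\rho_1,\rho_2$ and $\delta\in(0,\pi/2)$. Let all buses follow the same price rule from the flat start $\boldsymbol\theta(0)=\mathbf 0$. The *loss ratio* $\Gamma\in[0,\infty]$ of the rule is the smallest constant such that $E\le\Gamma C_L$ whenever the system has come to rest. This is required for all networks and costs satisfying Assumptions 2.1 and 2.2, all load histories, and all solutions whose line angles never exceed $\delta$.

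**Problem Statement:** Find the smallest possible loss ratio, and all price rules that attain it.

## III. Distributed algorithm for loss-aware economic dispatch

Given a common gain $\kappa>0$, generator $i$ runs

$$\dot\lambda_i=-2\kappa\lambda_i\omega_i,\qquad R_i=S_i(\lambda_i).\tag{III.7}$$

Between the limits this reads $\dot R_i=-2\kappa\,\omega_iJ_i'(R_i)/J_i''(R_i)$. The quantities

$$c_i\doteq\log\lambda_i+2\kappa\theta_i\tag{III.8}$$

are constant in time, whatever the loads do. We call the system *calibrated* if all the $c_i$ are equal. This holds after a flat start. It can also be arranged at any time from one snapshot of the phases.

To see why (III.7) should work, consider a single line. Changing its angle saves nothing to first order exactly when $\lambda_ip_e'(\vartheta)=\lambda_jp_e'(-\vartheta)$. This is the classical phase-angle condition [10]:

$$\log\frac{\lambda_j}{\lambda_i}=\log\frac{1+\rho_e\tan\vartheta}{1-\rho_e\tan\vartheta}=2\rho_e\vartheta+O(\vartheta^3).\tag{III.9}$$

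A calibrated system has $\log(\lambda_j/\lambda_i)=2\kappa\vartheta$ on every line at once. While a flow builds up, the sending end runs slightly faster than the receiving end, so its price falls relative to that of the receiving end. When $\kappa=\rho_e$, it falls by almost exactly the marginal loss.

## IV. Properties of the algorithm

We first show that the algorithm restores the frequency. Substituting $R_i=S_i(e^{c_i-2\kappa\theta_i})$ into (II.2) gives a globally Lipschitz differential equation for $\boldsymbol\theta$, so solutions exist and are unique.

*Theorem 4.1:* Consider (II.2) and (III.7) under Assumptions 2.1 and 2.2, with constant loads and any fixed $c_i$. Let $\bar\delta\in(0,\pi/2)$ satisfy $\rho_2\tan\bar\delta<1$.

(a) Suppose that along a solution all line angles stay at most $\bar\delta$ and some generator $m$ stays strictly between its limits. Then $\boldsymbol\omega\to\mathbf 0$ exponentially, and the solution converges to a rest state.

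(b) Let $\boldsymbol\theta^\circ$ be a rest state with line angles at most $\delta_0<\bar\delta$ and with some generator $m$ strictly between its limits. Then every solution with $\|\boldsymbol\theta(0)-\boldsymbol\theta^\circ\|_\infty<(\bar\delta-\delta_0)/2$ converges exponentially to $\boldsymbol\theta^\circ$.

*Proof:* For $|\vartheta|\le\bar\delta$, the slopes $p_e'(\vartheta)=b_e(\cos\vartheta+\rho_e\sin\vartheta)$ lie in an interval $[\underline a,\overline a]$ with $\underline a>0$. Also, $R_i$ is a nonincreasing function of $\theta_i$. Hence, while two solutions have line angles at most $\bar\delta$, their difference $\mathbf x$ satisfies

$$\beta_i\dot x_i=-\sigma_i(t)x_i-\sum_{j\sim i}a_{ij}(t)(x_i-x_j),\qquad\sigma_i\ge0,\quad a_{ij}\in[\underline a,\overline a].\tag{IV.10}$$

Evaluating (IV.10) at an index where $|x_i|$ is largest shows that $\|\mathbf x\|_\infty$ is nonincreasing.

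Suppose in addition that $\sigma_m(t)\ge\underline\sigma>0$. Let $d_i$ be the graph distance from $i$ to $m$, and put $v_i=1-\epsilon^{d_i+1}$ with $0<\epsilon\le1/2$. Every $i\ne m$ has a neighbor $j$ with $v_i-v_j=\epsilon^{d_i}(1-\epsilon)$. For all $i,j$ we have $v_i-v_j\ge-\epsilon^{d_i+1}$. Therefore, for every $i$ including $m$,

$$\sigma_iv_i+\sum_{j\sim i}a_{ij}(v_i-v_j)\ge\epsilon^{d_i}\left[\min(\underline a,\underline\sigma)(1-\epsilon)-N\overline a\epsilon\right].$$

Fix $\epsilon$ so small that the right side is at least some $\nu>0$ for all $i$. Let $W=\max_i|x_i|/v_i$. At a maximizing index, (IV.10) gives $\beta_i\,d|x_i|/dt\le-\nu W$. So the upper right derivative of $W$ is at most $-\mu W$, where $\mu=\nu/\max_i\beta_i$, and

$$\|\mathbf x(t)\|_\infty\le2e^{-\mu t}\|\mathbf x(0)\|_\infty.\tag{IV.11}$$

For (a), take $\mathbf x(t)=\boldsymbol\theta(t+\tau)-\boldsymbol\theta(t)$. Between the limits, $-dR_m/d\theta_m=2\kappa J_m'/J_m''$ is bounded below by a positive constant, so (IV.11) holds with $\mu$ independent of $\tau$. Dividing by $\tau$ and letting $\tau\to0$ shows that $\boldsymbol\omega$ decays exponentially. Hence $\boldsymbol\theta$ converges, and its limit is a rest state.

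For (b), take $\mathbf x=\boldsymbol\theta-\boldsymbol\theta^\circ$. Since $\|\mathbf x\|_\infty$ does not increase, the line angles stay at most $\delta_0+2\|\mathbf x(0)\|_\infty<\bar\delta$. The difference quotient $\sigma_m$ is a positive continuous function of $x_m$, which stays in a compact interval. So (IV.11) applies. ■

We now turn to the cost. Theorem 4.4 below depends only on the present state, so it does not rely on the dynamics (II.2). Define

$$h(\vartheta,s)=\sin\frac\vartheta2\cosh y-\cos\frac\vartheta2\sinh y,\qquad y=\tfrac12\operatorname{arsinh}s.\tag{IV.12}$$

Expanding the square, with $\sinh2y=s$ and $\cosh2y=\sqrt{1+s^2}$, gives

$$2h(\vartheta,s)^2=\sqrt{1+s^2}-\cos\vartheta-s\sin\vartheta.\tag{IV.13}$$

*Lemma 4.2:* For any state $(\boldsymbol\theta,\boldsymbol\lambda)$, let

$$s_e=\frac1{\rho_e}\,\frac{\lambda_j-\lambda_i}{\lambda_j+\lambda_i},\qquad B=\sum_e2(\lambda_i+\lambda_j)g_e\,h(\vartheta_e,s_e)^2.$$

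Then for every load vector $\mathbf D'$,

$$J^*(\mathbf D')\ge J(\mathbf R)+\boldsymbol\lambda^T(\mathbf D'-\hat{\mathbf D})-B.\tag{IV.14}$$

In particular, $E\le B$.

*Proof:* For each line define

$$G_e(\vartheta)\doteq\lambda_ip_e(\vartheta)+\lambda_jp_e(-\vartheta)=(\lambda_i+\lambda_j)g_e\,(1-\cos\vartheta-s_e\sin\vartheta).$$

Its minimum over $\mathbb R$ is attained at $\arctan s_e$ and equals $(\lambda_i+\lambda_j)g_e(1-\sqrt{1+s_e^2})$. By (IV.13),

$$G_e(\vartheta_e)-\min G_e=2(\lambda_i+\lambda_j)g_e\,h(\vartheta_e,s_e)^2.\tag{IV.15}$$

Let $(\mathbf R',\boldsymbol\theta')$ be feasible for $\mathbf D'$. By (II.4),

$$J(\mathbf R')-J(\mathbf R)\ge\boldsymbol\lambda^T(\mathbf R'-\mathbf R)=\boldsymbol\lambda^T(\mathbf D'-\hat{\mathbf D})+\sum_e\left[G_e(\theta_i'-\theta_j')-G_e(\vartheta_e)\right].$$

By (IV.15), the last sum is at least $-B$. ■

Since $C_L=\sum_e2(\lambda_i+\lambda_j)g_e\sin^2(\vartheta_e/2)$, we can compare $B$ with $C_L$ one line at a time. If $\lambda_j/\lambda_i=e^{2\kappa\vartheta_e}$, then $s_e=\tanh(\kappa\vartheta_e)/\rho_e$. We therefore define, for $\kappa\in\mathbb R$, $\rho>0$ and $0<\vartheta<\pi/2$,

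$$w(\kappa,\rho,\vartheta)\doteq\frac{h\big(\vartheta,\ \tanh(\kappa\vartheta)/\rho\big)}{\sin(\vartheta/2)}.\tag{IV.16}$$

*Lemma 4.3:* The function $w$ has the following properties.

(a) It is strictly decreasing in $\kappa$, with $w(0,\rho,\vartheta)=1$. As $\vartheta\to0$, it tends to $1-\kappa/\rho$, locally uniformly in $\kappa$.

(b) For $\kappa>0$, it is strictly increasing in $\rho$ and in $\vartheta$.

(c) $0<w(\rho,\rho,\vartheta)\le\frac{15}{44}(1+\rho^2)\vartheta^2$.

*Proof:* Let $s=\tanh(\kappa\vartheta)/\rho$, so that $w=\cosh y-\cot(\vartheta/2)\sinh y$. Since $\cot(\vartheta/2)>1$, this is strictly decreasing in $y$, and hence in $s$. That gives the monotonicity in $\kappa$ and in $\rho$.

Put $K=\cosh y$, $A=(\vartheta/2)\cot(\vartheta/2)$ and $U=s/\vartheta$. As $\sinh y=s/(2K)$,

$$w=K-\frac{AU}{K}.\tag{IV.17}$$

As $\vartheta\to0$ we have $K\to1$, $A\to1$ and $U\to\kappa/\rho$, which completes (a). For $\kappa>0$, $K$ strictly increases with $\vartheta$, while $A$ and $U$ are positive and decreasing. This completes (b).

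Now let $\kappa=\rho$. Positivity follows from (a) and (b). We use three estimates:

- $1-\rho^2\vartheta^2/3\le U\le1$, from $z-z^3/3\le\tanh z\le z$.
- $K^2=\frac12(1+\sqrt{1+s^2})\le1+\vartheta^2/4$.
- $1-A\le\vartheta^2/11$. Indeed, the power series of $(1-A)/\vartheta^2$ has nonnegative coefficients, and its value at $\pi/2$ is $(4-\pi)/\pi^2<1/11$.

Since $K\ge1$ and $0<A\le1$,

$$w\le K^2-AU\le(K^2-1)+(1-A)+(1-U)\le\left(\tfrac14+\tfrac1{11}+\tfrac{\rho^2}3\right)\vartheta^2,$$

which implies (c). ■

*Theorem 4.4:* Under Assumptions 2.1 and 2.2, consider any state of (III.7) with line angles at most $\delta<\pi/2$. Let

$$Q(\kappa)=\max\{\kappa/\rho_1-1,\ \ w(\kappa,\rho_2,\delta)\}.$$

(a) If the system is calibrated, then $E\le Q(\kappa)^2C_L$.

(b) If in addition every line has ratio $\rho$ and $\kappa=\rho$, then

$$E\le\frac{(1+\rho^2)^2\delta^4}{8}\,C_L.\tag{IV.18}$$

(c) Without calibration,

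$$\sqrt E\le Q(\kappa)\sqrt{C_L}+\left(\sum_e\frac{(\lambda_i+\lambda_j)g_e}{8\rho_e^2}(c_i-c_j)^2\right)^{1/2}.\tag{IV.19}$$

*Proof:* Let $s_e^0=\tanh(\kappa\vartheta_e)/\rho_e$. If $\vartheta_e>0$, Lemma 4.3 gives

$$1-\kappa/\rho_1<w(\kappa,\rho_e,\vartheta_e)\le w(\kappa,\rho_2,\delta).$$

Hence $|h(\vartheta_e,s_e^0)|\le Q(\kappa)\sin(\vartheta_e/2)$, and this also holds when $\vartheta_e=0$. In a calibrated system $s_e=s_e^0$, so $B\le Q(\kappa)^2C_L$, and Lemma 4.2 gives (a). Part (b) follows from Lemma 4.3(c), since $(15/44)^2<1/8$.

In general $s_e=\tanh\big(\kappa\vartheta_e+\frac12(c_j-c_i)\big)/\rho_e$, so $|s_e-s_e^0|\le|c_i-c_j|/(2\rho_e)$. By the Cauchy–Schwarz inequality, $|\partial h/\partial y|\le\sqrt{\cosh2y}$. Also $dy/ds=1/(2\cosh2y)$, so $|\partial h/\partial s|\le1/2$. Thus

$$|h(\vartheta_e,s_e)|\le Q(\kappa)\sin\frac{\vartheta_e}2+\frac{|c_i-c_j|}{4\rho_e}.$$

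Lemma 4.2 and the triangle inequality in the weighted $\ell^2$ norm give (c). ■

*Remark.* On a fixed network with bounded prices, $C_L=O(\delta^2)$. So (IV.18) makes the excess cost sixth order in the line angles, whereas the gap estimated in [1] is second order.

*Remark.* By (IV.14), calibrated prices form a subgradient of $J^*$ at $\hat{\mathbf D}$ up to the additive error $Q(\kappa)^2C_L$. In this sense the local integrators compute approximate locational marginal prices. The proofs of Lemma 4.2 and Theorem 4.4 use only that $R_i$ minimizes $J_i(R)-\lambda_iR$, so the same bounds hold for piecewise linear costs.

## V. The best possible lossy performance

Consider the equation

$$\kappa/\rho_1-1=w(\kappa,\rho_2,\delta).\tag{V.20}$$

The left side increases from $0$ to $1$ on $[\rho_1,2\rho_1]$. By Lemma 4.3, the right side is decreasing, is positive at $\rho_1$, and is less than $1$ at $2\rho_1$. So there is a unique root $\kappa^*$, and

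$$q^*\doteq\kappa^*/\rho_1-1=Q(\kappa^*)\in(0,1).$$

We show that $(q^*)^2$ is the smallest possible loss ratio. The first step is to see that Lemma 4.2 is sharp on two buses, whatever path leads to the final state.

*Lemma 5.1:* Let $\theta_1(t),\theta_2(t)$ be locally Lipschitz, and let $\lambda_1(t),\lambda_2(t)$ be continuous and positive. Suppose all four are constant after some time $T$, with final angle $\vartheta=\theta_1-\theta_2\ge0$ and final prices $\lambda_1,\lambda_2$. Join the two buses by a line with $b=1$ and $g=\rho$, and let $\epsilon>0$. Then there are costs satisfying Assumption 2.1, and positive loads constant after $T$, for which these paths satisfy (II.2) and (II.4) and the final state has $E\ge B-\epsilon$.

*Proof:* Let $M=2(1+\rho)$. On the range $|R-R^0|\le M$, take

$$J_i(R)=\lambda_iR+\tfrac\eta2(R-R^0)^2,\qquad0<\eta<\min(\lambda_1,\lambda_2)/M.$$

Define $D_i(t)=S_i(\lambda_i(t))-\beta_i\dot\theta_i(t)-F_i(\boldsymbol\theta(t))$. These loads satisfy (II.2), are constant after $T$, and are positive if $R^0$ is large. The final set-points are $R_1=R_2=R^0$.

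The final loads can also be served with the angle $\arctan s$, where $s$ is as in Lemma 4.2. This changes each set-point by at most $M$, so it is feasible. By (IV.15), it lowers the linear part of the cost by $B$. It raises the quadratic part by at most $\eta M^2$, which is at most $\epsilon$ for small $\eta$. ■

Neither $B$ nor $C_L$ depends on $\epsilon$. Now apply a price rule with $\Gamma<\infty$ to two phase histories that stay within $\delta$ of each other and are eventually constant. Letting $\epsilon\to0$ in Lemma 5.1, we find that the final values must satisfy

$$h\!\left(\vartheta,\ \frac1\rho\,\frac{\lambda_2-\lambda_1}{\lambda_2+\lambda_1}\right)^2\le\Gamma\sin^2\frac\vartheta2\qquad\text{for all }\rho\in[\rho_1,\rho_2].\tag{V.21}$$

*Theorem 5.2:* Fix $0<\rho_1\le\rho_2$ and $0<\delta<\pi/2$, and consider any price rule.

(a) If $\Gamma<\infty$, there is a function $\Lambda$ such that $\lambda(t)=\Lambda(\theta(t))$ for every history and every $t$.

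(b) $\Gamma\ge(q^*)^2$, with equality if and only if the rule is (III.7) with $\kappa=\kappa^*$.

*Proof:* (a) Since $h(0,s)=0$ only when $s=0$, inequality (V.21) has the following consequence. Two eventually constant histories that stay within $\delta$ of each other and end at the same phase also end at the same price.

Now let $\theta$ and $\theta'$ be any histories with $\theta(t)=\theta'(t')$. Freeze them at $t$ and $t'$ respectively. By Definition 2.1, their final prices are $\lambda(t)$ and $\lambda'(t')$. Consider the histories $(1-l/n)\theta+(l/n)\theta'$ for $l=0,\dots,n$. They are eventually constant and share the same final phase. For large $n$, consecutive ones stay within $\delta$ of each other. Hence $\lambda(t)=\lambda'(t')$.

(b) By Theorem 4.4, the rule (III.7) with $\kappa=\kappa^*$ has $\Gamma\le(q^*)^2$. It remains to show that any rule with $q\doteq\sqrt\Gamma\le q^*$ is this rule and has $q=q^*$.

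With $\Lambda$ as in (a), define

$$\phi(x)=-\tfrac12\log\Lambda(x),\qquad k(x,\vartheta)=\frac{\phi(x+\vartheta)-\phi(x)}{\vartheta},\qquad0<\vartheta\le\delta.$$

Apply (V.21) to the histories $(x+\vartheta)\min(t,1)$ and $x\min(t,1)$. Their final prices satisfy $\lambda_2/\lambda_1=e^{2k(x,\vartheta)\vartheta}$. Therefore

$$|w(k(x,\vartheta),\rho,\vartheta)|\le q\qquad\text{for all }x\in\mathbb R,\ \ 0<\vartheta\le\delta,\ \ \rho\in[\rho_1,\rho_2].\tag{V.22}$$

First we use small angles and the ratio $\rho_1$. Split $[x,x+\vartheta]$ into $n$ equal parts. On one of them, the average slope $k_n$ of $\phi$ is at least $k(x,\vartheta)$. By Lemma 4.3(a) and (V.22),

$$w(k(x,\vartheta),\rho_1,\vartheta/n)\ge w(k_n,\rho_1,\vartheta/n)\ge-q.$$

Letting $n\to\infty$ gives

$$k(x,\vartheta)\le\rho_1(1+q)\le\rho_1(1+q^*)=\kappa^*.\tag{V.23}$$

Next we use the angle $\delta$ and the ratio $\rho_2$. By (V.22),

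$$w(k(x,\delta),\rho_2,\delta)\le q\le q^*=w(\kappa^*,\rho_2,\delta),$$

so $k(x,\delta)\ge\kappa^*$. Together with (V.23), this forces $q=q^*$ and $k(x,\delta)=\kappa^*$ for every $x$.

Thus $\phi(x)-\kappa^*x$ is periodic with period $\delta$. It is also nonincreasing, by (V.23), and so it is constant. Hence $\Lambda(x)=\lambda_0e^{-2\kappa^*x}$, which is (III.7). ■

The optimal value has simple limiting forms. With $r=\kappa/\rho$, expanding (IV.17) gives

$$w=1-r+\left(\frac r{12}+\frac{r^2+r^3}8+\frac{r\kappa^2}3\right)\vartheta^2+O(\vartheta^4),$$

uniformly for $\kappa$ in compact sets. Substituting into (V.20), we obtain, as $\delta\to0$,

$$\kappa^*\to\frac{2\rho_1\rho_2}{\rho_1+\rho_2},\qquad(q^*)^2\to\left(\frac{\rho_2-\rho_1}{\rho_2+\rho_1}\right)^2.\tag{V.24}$$

When $\rho_1=\rho_2=\rho$, the same expansion gives

$$(q^*)^2=\frac{(1+\rho^2)^2}{36}\,\delta^4+O(\delta^6).\tag{V.25}$$

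The same tools evaluate the earlier schemes.

*Corollary 5.3:*

(a) The rule (II.6) has $\Gamma=\infty$ for all $\alpha_1,\alpha_2>0$.

(b) Every state with equal prices satisfies $E\le C_L$. For a scheme that settles at equal prices and nominal frequency, the constant $1$ cannot be lowered, whatever $\rho$ and $\delta$ are.

(c) Suppose the additive integrator $\dot\lambda_i=-a\omega_i$ of [5] is used over a price range $[\underline\lambda,\overline\lambda]\subset(0,\infty)$ containing $\lambda_0$. Then for every gain $a>0$, even with uniform $r/x$, the supremum of $E/C_L$ is at least $(\overline\lambda-\underline\lambda)^2/(\overline\lambda+\underline\lambda)^2$.

*Proof:* (a) Let the phase move from $0$ to $-z$ and back. Then (II.6) ends with $\lambda^2=(\lambda_0^2+2\alpha_1z)e^{-2\alpha_2z}$, which differs from $\lambda_0^2$ for large $z$. So the price is not a function of the phase, and Theorem 5.2(a) applies.

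(b) Equal prices give $s_e=0$ and $B=C_L$, so Lemma 4.2 gives the bound. For sharpness, use Lemma 5.1 with $\lambda_1=\lambda_2$ and $\vartheta=\delta$. The two generators are then identical, so equal prices force $R_1=R_2$ and $2\sin(\theta_1-\theta_2)=D_2-D_1$. The dispatch in the lemma is therefore the only one with equal prices, nominal frequency and line angle at most $\delta$.

(c) Here $\Lambda(x)=\lambda_0-ax$. Apply Lemma 5.1 to ramps ending at prices near $\lambda$, and let $\vartheta\to0$. Then $k(x,\vartheta)\to a/(2\lambda)$, so $B/C_L\to(1-a/(2\rho\lambda))^2$. The maximum of this over $[\underline\lambda,\overline\lambda]$ is smallest when its two endpoint values agree. It then equals the stated bound. ■

Part (a) concerns local frequency measurements. It says that (II.6) can come to rest at a suboptimal dispatch even when no power flows. The equal-price limit sought in [1] is covered by part (b).

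## VI. Numerical values and gain selection

The table evaluates (V.20) for line angles up to $15^\circ$. The entries are worst-case values over all admissible networks and costs, not simulation results.

| Range of $r/x$ | Optimal gain $\kappa^*$ | Worst $E/C_L$ for (III.7) | Worst $E/C_L$ for equal prices |
|---|---|---|---|
| $0.20$ | $0.202$ | $0.00014$ | $1$ |
| $0.18$ to $0.22$ | $0.200$ | $0.012$ | $1$ |
| $0.10$ to $0.20$ | $0.134$ | $0.116$ | $1$ |
| $0.10$ to $0.30$ | $0.150$ | $0.255$ | $1$ |

By (V.24), the harmonic mean of the extreme ratios is a good choice of gain when angles are small. For comparison, if prices vary by a factor of two, the additive integrator cannot guarantee less than $1/9$ even in the first row.

This gain has two practical consequences. First, it is set by the lines, so it is no longer free to set the speed. The time constant of the common frequency mode is roughly $\sum_i\beta_i/(2\kappa\sum_iJ_i'/J_i'')$. With $5\%$ droop at $60$ Hz, $J_i'/J_i''=3$ per unit and $\kappa=0.2$, this is about $45$ ms, which suits inverters rather than turbines. A slow unit can pass its price through a filter with unit static gain. This leaves the rest states and their cost bounds unchanged, but Theorem 4.1 does not cover the resulting dynamics.

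Second, like any decentralized integrator [3], [4], the algorithm accumulates clock drift. If bus $i$ has accumulated a phase error $\tau_i$, the square of the last term in (IV.19) is

$$\sum_e\tfrac12(\lambda_i+\lambda_j)\,g_e\,(\kappa/\rho_e)^2(\tau_i-\tau_j)^2.$$

For $\kappa$ near $\rho_e$, this is approximately the cost of the losses that line angles $|\tau_i-\tau_j|$ would cause. Phase errors should therefore be small compared with the line angles, which calls for disciplined clocks or occasional recalibration.

## VII. Conclusion

We determined the best rule for turning local frequency into a price in a lossy AC network with fixed voltage magnitudes. It is the multiplicative branch of the algorithm in [1], applied for both signs of the imbalance, with a gain set by the $r/x$ ratios. After calibration, it has a strictly better worst-case guarantee than any scheme that equalizes marginal costs, including those that use communication. With uniform $r/x$, its excess cost is sixth order in the line angles. The drawback is that load fluctuations no longer correct the initial condition, and by Theorem 5.2 no price rule with a finite loss ratio can have the hysteresis that provided this correction.

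The lower bound applies to price rules as in Definition 2.1. It does not cover controllers that communicate, use other measurements, keep probing at nominal frequency, or let the price dynamics depend on the cost function. Variable voltage magnitudes, line congestion, and stability with inertia and turbine dynamics are not treated here and remain open for this algorithm.
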